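# Exact many-body mobility edge in two weakly coupled spin Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Guo and Gong proposed that two coupled random matrices acquire mobility edges from the overlap of their spectra, and suggested this as a route to many-body mobility edges. We carry out this proposal rigorously for a Hamiltonian with only two-body interactions and $2n+2$ random parameters. A central spin decides whether $n$ other spins feel random fields along $z$ or along $x$. It is flipped by an exponentially weak field $g=2^{-\gamma n/2}$, with $\gamma>1/2$. Let $s_0,s_1$ be the entropy densities of the two blocks. At energy densities where $s_0+s_1<(1+\gamma)\ln2$, almost all eigenstates are exponentially close to product states. Where $s_0+s_1>(1+\gamma)\ln2$, almost all eigenstates are thermal on every fixed set of spins, although they occupy an exponentially small fraction of the energy shell. For $1/2<\gamma<1$ the two mobility edges can be placed at any prescribed energy densities. The criterion also holds with bounded-degree Ising interactions inside the blocks, provided both blocks have nonzero temperature, finite specific heat and a limiting entropy. The model is not geometrically local.

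---

A many-body mobility edge (ME) is an energy density that separates localized eigenstates from eigenstates obeying the eigenstate thermalization hypothesis (ETH) [1]. It was predicted by perturbation theory [2] and is seen numerically in disordered chains [3], but its survival in short-range systems is disputed [4]. Mean-field and quantum sun models give further evidence [5]. A recent asymptotically solvable model has an edge between two critical phases, one ETH-like and one localized-like [6].

A proof requires two opposite statements about the same operator. Yin, Nandkishore and Lucas [7] proved localization of all low-energy eigenstates of certain few-body Hamiltonians, and left delocalization at high energy open. ETH for almost all eigenstates is known under translation invariance [8], which disorder destroys. For the Rosenzweig-Porter ensemble [9] there are proofs of a non-ergodic extended (NEE) phase [10], and of ETH and a ME [11]. These use a Wigner perturbation, which in a spin system has exponentially many independent couplings and acts on all spins at once.

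Lin, Guo and Gong [12] studied two $N\times N$ blocks joined by a coupling $N^{-\gamma/2}V$. For random orthogonal $V$ and $1/2<\gamma<1$, their golden-rule estimates and numerics give extended states where the two spectra overlap and localized states elsewhere. They observed that such a $V$ arises when two blocks with different eigenbases are coupled by the identity, and proposed the construction as a guide to many-body MEs.

Here we take the two eigenbases to be the $z$ and $x$ product bases of $n$ spins, and prove a many-body ME. Three features distinguish the result. (I) The Hamiltonian is two-body, $V$ is deterministic, and all $2^{n+1}$ unperturbed levels are linear in $2n+2$ random numbers. (II) Both phases are obtained at every energy density on their side of an explicit boundary. (III) The boundary lies strictly inside the spectral overlap, because the densities of states vary exponentially. To our knowledge, no earlier proof gives both phases and their boundary for a two-body Hamiltonian. Other central spin models have been studied heuristically and numerically in Ref. [13].

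*Physical model and methods*: Let $X_i,Z_i$ be Pauli matrices on spins $0,1,\dots,n$. Put $N=2^n$ and $g=N^{-\gamma/2}$. The Hamiltonian is

$$
\mathcal H=\frac{1+Z_0}{2}H_0+\frac{1-Z_0}{2}H_1+gX_0=\begin{pmatrix}H_0&g\\ g&H_1\end{pmatrix},\tag{1}
$$

$$
H_0=\zeta_0+nb_0+\sum_{i=1}^nh_{0i}Z_i,\qquad H_1=\zeta_1+nb_1+\sum_{i=1}^nh_{1i}X_i .
$$

The fields $h_{ai}$ are uniform on $[-w_a,w_a]$, the offsets $\zeta_a$ are uniform on $[0,1]$, and all are independent. The numbers $w_a>0$ and $b_a$ are fixed.

The *basis states* are the product eigenstates at $g=0$. In block $a$ they are labelled by $x\in\mathbb F_2^n$ and have energy $\zeta_a+\varepsilon_a(x)$, where

$$\varepsilon_a(x)=nb_a+\sum_ih_{ai}(-1)^{x_i}.$$

In this basis the coupling is $gV$, with the Hadamard matrix $V_{xy}=N^{-1/2}(-1)^{x\cdot y}$.

The entropy density of block $a$ at energy density $e$ is

$$
s_a(e)=\inf_{\beta\in\mathbb R}\Big[\beta(e-b_a)+\frac1{w_a}\int_0^{w_a}\ln(2\cosh\beta h)\,dh\Big].\tag{2}
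$$

It is positive for $|e-b_a|<w_a/2$ and equals $-\infty$ for $|e-b_a|>w_a/2$.

We write $\mathrm{Av}$ for the average over eigenpairs $(\lambda,\psi)$ of $\mathcal H$ with $\lambda\in I=[ne,ne+1]$, in any orthonormal eigenbasis. The microcanonical value $A_{\rm mc}(\lambda)$ of an operator $A$ is the mean of $\langle x|A|x\rangle$ over basis states of either block with energy within $1/n$ of $\lambda$. Inside the overlap, and for $A$ on finitely many spins, it is asymptotically a mixture of the two Gibbs expectations. The block of larger entropy dominates.

*Theory of the transition and phase diagram*: The phase is decided by the sign of

$$
\Delta(e)=s_0(e)+s_1(e)-(1+\gamma)\ln2 .\tag{3}
$$

**Theorem 1.** *Fix $\gamma>1/2$ and $e$ with $\max_as_a(e)>0$, and let $n\to\infty$.*

*(a) Localization. If $\Delta(e)<0$, there is $c>0$ such that, with probability tending to one,*

$$\mathrm{Av}\Big(1-\max_{\text{basis states }x}|\langle x|\psi\rangle|^2\Big)\le e^{-cn}.$$

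*(b) Thermalization. If $\Delta(e)>0$, then for every fixed operator $A$ on finitely many spins,*

$$\mathrm{Av}\,\big|\langle\psi|A|\psi\rangle-A_{\rm mc}(\lambda)\big|\to0\quad\text{in probability}.$$

*(c) Non-ergodic extension. If $\Delta(e)>0$, the average of the largest overlap of $\psi$ with any product state tends to zero in probability. Each $\psi$ has a set of at most $e^{n\Delta(e)+o(n)}$ basis states such that the average weight outside this set also tends to zero in probability.*

The states in (a) violate ETH, since each spin is fully polarized. The set in (c) is a fraction at most $N^{-\gamma+o(1)}$ of the energy shell. Thus the NEE phase of this model is locally thermal.

The function $\Delta$ is concave, and it is negative at the ends of the overlap. The thermal phase is therefore an interval, possibly empty, strictly inside the overlap. If $b_0=b_1=b$ and $1/2<\gamma<1$, then $\Delta(b)=(1-\gamma)\ln2>0$. There are then exactly two MEs $b\pm e_c$, and

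$$
e_c^2\sim\frac{2(1-\gamma)\ln2}{3(w_0^{-2}+w_1^{-2})}\qquad(\gamma\uparrow1).
$$

Changing $b$ and scaling $w_0,w_1$ places them at any two prescribed energy densities. The transition is also visible in the dynamics.

**Corollary.** *Under the assumptions of Theorem 1, start from a basis state chosen uniformly among those with energy $u\in I$. If $\Delta(e)<0$, its survival probability tends to one, uniformly in time. If $\Delta(e)>0$, the infinite-time average of any fixed $A$ on finitely many spins is $A_{\rm mc}(u)+o(1)$. Both limits hold in probability.*

Equation (3) has a golden-rule interpretation. Put $t=g^2/N$, and let $\nu_a\approx e^{ns_a}$ be the densities of states. A level in block $a$ has width $\Gamma_a=\pi t\nu_{1-a}$. The number of levels of its own block within that width is of order $t\nu_0\nu_1\approx e^{n\Delta}$, for either block.

The difficulty is that there are too few random variables for the usual random matrix methods. Our substitute is Lemma 3. It sorts the terms of the perturbation series by the linear relations over $\mathbb F_2$ among the configurations visited. Terms with many relations are few. Terms with few relations cancel, because $V$ is a Hadamard matrix. Only the tree-like terms of the golden rule survive. The assumption $\gamma>1/2$ controls this cancellation and also the virtual hopping through off-shell states. It agrees with the threshold predicted in Ref. [12] for un-overlapped spectra.

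*Universality of the criterion*: Add to $\varepsilon_a$ a deterministic Ising energy $F_a(x)$, built from $Z$ operators in block 0 and $X$ operators in block 1. Assume that its terms are bounded, that each involves boundedly many spins, and that each spin occurs in boundedly many terms, all uniformly in $n$. We impose a condition on the classical thermodynamics.

**(T)** There are constants $C$ and $s_a>0$ such that, with probability tending to one, the Gibbs measure of $\varepsilon_a$ at some inverse temperature $|\beta|\le C$ has mean energy $ne$, energy variance at most $Cn$, and entropy $ns_a+o(n)$.

**Theorem 2.** *Let $\gamma>1/2$ and suppose that both blocks satisfy (T) at $e$. Then Theorem 1(a)–(c) and the Corollary hold with $\Delta=s_0+s_1-(1+\gamma)\ln2$.*

The interactions therefore affect the ME only through the two classical entropies. Both theorems are proved together in Secs. S1–S6.

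*Conclusion and remarks*: The overlap mechanism of Ref. [12] gives a sharp, tunable transition between product eigenstates and thermal eigenstates of a two-body Hamiltonian. The central spin couples to every other spin and its transverse field is exponentially small, so the result does not settle the short-range question of Ref. [4]. It concerns almost all eigenstates, and (c) gives only an upper bound on the fractal dimension. Level statistics, the boundary $\Delta=0$ and the range $\gamma\le1/2$ remain open.

The proof draws on several earlier ideas. Sorting spin configurations by rank comes from work on number partitioning [14]. The cancellation estimate is Lindsey's lemma, as used for randomness extractors [15]. Freeness produced by Fourier or Hadamard conjugation is known when independent entries or random signed permutations are available [16]. Non-backtracking expansions and self-energy renormalization follow Refs. [17] and [18].

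---

# Supplementary material

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. We write $\|\cdot\|_p$ for Schatten norms, $\langle u\rangle=(1+u^2)^{1/2}$, and $u\asymp v$ for $cv\le u\le Cv$.

## S1. Density of states of a single block

Divide the range of each field into $n^2$ equal cells. Let $\bar\varepsilon_a$ be the energy with every field rounded to the left end of its cell, so that $|\bar\varepsilon_a-\varepsilon_a|\le C/n$. Define the shells

$$
\mathcal S_a=\{x:|\bar\varepsilon_a(x)-ne|\le5\},\qquad S_a=|\mathcal S_a|,\qquad S=\max_aS_a .
$$

Fix a finite set $L$ of outer spins. A *local function* $A_x$ is a real function of the block label and of $x|_L$, with $|A|\le1$. Its mean over $\mathcal S_a$ is $\mu_a(A)$.

**Lemma 1.** *If block $a$ satisfies (T), the following hold with probability tending to one.*

*(i) $S_a=e^{ns_a+o(n)}$ and $S_a\le CN/\sqrt n$.*

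*(ii) There is a function $\rho_a(u)\propto e^{\beta u}$ on $[ne-10,ne+10]$, with $\rho_a\asymp S_a$, such that*

$$\sum_{x:\ \varepsilon_a(x)\in\mathcal J}A_x=(\mu_a(A)+o(1))\int_{\mathcal J}\rho_a ,$$

*uniformly over local functions and subintervals $\mathcal J$ of length at least $n^{-9}$.*

*(iii) Each value of $x|_L$ occurs in a fraction at most $Ce^{-c|L|}$ of $\mathcal S_a$, with $c,C$ independent of $L$.*

*(iv) Forbid one of the four values of $(x_i,x_i')$ at every site $i$, in any way. At most $e^{-cn}S_a^2$ pairs in $\mathcal S_a^2$ remain.*

*Proof.* Drop the index $a$, and let $\mathbb G=e^{-\beta\varepsilon}/\mathcal Z$ be the measure in (T). Choose a set $\mathcal I$ of at least $cn$ sites, disjoint from $L$, no two of which share an interaction. Given the other spins, those in $\mathcal I$ are independent. They have fields $h_i+u_i$, where $u_i$ ranges over a deterministic set of bounded size. The conditional characteristic function of $\varepsilon$ at $s$ has modulus at most

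$$\exp\Big(-c\sum_{i\in\mathcal I}\min_{u_i}\sin^2\big(s(h_i+u_i)\big)\Big).$$

With probability tending to one, this is at most $e^{-cn\min(s^2,1)}$ for all $|s|\le n^{10}$. For small $|s|$, use the law of large numbers for $\min_{u_i}(h_i+u_i)^2$. For the remaining $s$, the summands are independent with means bounded below, and Hoeffding's inequality on a grid applies.

In particular, the conditional variance $v$ is of order $n$. Let $m$ be the conditional mean. The indicator of $\mathcal J$ has a majorant and a minorant with Fourier support in $[-n^{10},n^{10}]$ and $L^1$ error $O(n^{-10})$ [19]. Fourier inversion, the bound above and the central limit theorem for bounded summands give, uniformly,

$$
\mathbb G(\varepsilon\in\mathcal J\mid\text{other spins})=|\mathcal J|\Big[(2\pi v)^{-1/2}e^{-(m-ne)^2/2v}+o(n^{-1/2})\Big].
$$

Under $\mathbb G$, the variable $m$ has mean $ne$ and variance at most $Cn$. The bracket therefore has mean of order $n^{-1/2}$, and it is always at most $Cn^{-1/2}$.

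Multiply by $A$ and average. Then convert probabilities to counts using the factor $\mathcal Ze^{\beta\varepsilon}$ on short subintervals. Since $\ln\mathcal Z+\beta ne$ is the Gibbs entropy, which is at most $\ln N$, we obtain (i) and (ii). We also find that the fraction in (iii) is at most $C$ times its Gibbs probability, plus $o(1)$.

Under $\mathbb G$, each spin takes either value with conditional probability at least some $p_*>0$, whatever the other spins are. This proves (iii). Two independent samples avoid the forbidden values with probability at most $(1-p_*^2)^n$. Each shell state has probability at least $c/(\sqrt nS_a)$, which proves (iv). ∎

In Theorem 1, a block with $s_a(e)>0$ satisfies (T), by the law of large numbers for $\ln\mathcal Z$ and its derivative. We may then take $\mathcal I$ to be the complement of $L$. This gives $m-ne=O(1)$, so $\mu_a(A)$ is asymptotically the Gibbs expectation. A block with $s_a(e)\le0$ has $S_a\le e^{o(n)}$, because $S_a\le C_\beta\mathcal Z(\beta)e^{\beta ne}$ for every fixed $\beta$. Nothing else is needed about such a block.

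Let $\Omega$ be the event on which these conclusions hold. It depends only on the fields. The coupling moves each ordered eigenvalue by at most $g$, so on $\Omega$ the interval $I$ contains $\asymp S$ eigenvalues.

## S2. Reduction to the energy shell

**Level shifts.** Fix $E\in I$ and put $\eta_0=n^{-7}$. For $|u-ne|\le2$ define

$$
\Sigma_a(u)=t\sum_{x\notin\mathcal S_a}\frac1{\varepsilon_a(x)-u}+t\,\mathrm{Re}\sum_{x\in\mathcal S_a}\frac1{\varepsilon_a(x)-u-i\eta_0}.
$$

Both $\Sigma_a$ and $\Sigma_a'$ are $O(n^{14}g^2)$. Hence the equations

$$E_a-\Sigma_{1-a}(E_{1-a})=E-\zeta_a\qquad(a=0,1)$$

have a unique solution in $[ne-2,ne+2]^2$, and the change of variables has Jacobian $1+o(1)$.

It follows that the law of the fields and $(E_0,E_1)$ is at most $32$ times a *reference law*. Under the reference law, $E_0,E_1$ are uniform on $[ne-2,ne+2]$ and independent of each other and of the fields. The two blocks are then independent.

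Divide the range of each $E_a$ into $n^2$ cells as well, and write $\bar E_a$ for the left endpoint. Let $\mathbf P,\mathbf E$ denote the reference law conditioned on all cells. We use only choices of field cells that meet $\Omega$, and all estimates are uniform in the cells. A statement holds *typically* if its failure set, intersected with $\Omega$, has $\mathbf P$-probability at most $e^{-cn}$.

**Energy scales.** If $\Delta<0$, put

$$\Gamma_a=1/\max(S_a,1),\qquad\Gamma_*=1/S .$$

If $\Delta>0$, put

$$
\nu_a=\sqrt n\,\#\{x:0\le\bar\varepsilon_a(x)-\bar E_a\le n^{-1/2}\},\qquad \Gamma_a=\pi t\nu_{1-a},\qquad\Gamma_*=c_0t\min_aS_a ,
$$

with $c_0$ small. On $\Omega$, Lemma 1 gives $\nu_a=(1+o(1))\rho_a(E_a)\asymp S_a$. These numbers depend only on the cells, and $\Gamma_*$ depends only on the field cells. In both cases

$$
\Gamma_a\ge\Gamma_*,\quad \frac cN\le\Gamma_*\le e^{-cn},\quad S_a\Gamma_a\le CS\Gamma_*,\quad M:=\frac{\Gamma_0\Gamma_1}{t}\ge e^{cn}.\tag{4}
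$$

When $\Delta>0$ we also have $S_a\Gamma_a\asymp S\Gamma_*\asymp M=e^{n\Delta+o(n)}$ and $\Gamma_a\le Cg^2$.

For $x\in\mathcal S_a$ let $d_x=(\varepsilon_a(x)-E_a)/\Gamma_a$. Suppose that $(1,x^1),\dots,(1,x^k)$ are linearly independent over $\mathbb R$. The affine map from $(E_a,h_{a1},\dots,h_{an})$ to $(\Gamma_ad_{x^j})_j$ then has a nonzero integer minor of order $k$. Since $|d_x|\le CN$,

$$
\text{the density of }(d_{x^j})_{j\le k}\text{ is at most }(Cn^2\Gamma_a)^k,\qquad \mathbf E\prod_{j\le k}\langle d_{x^j}\rangle^{-1}\le(Cn^3\Gamma_a)^k.\tag{5}
$$

Independence over $\mathbb F_2$ suffices. In particular, (5) applies to any three or fewer distinct states.

**Effective matrix.** Let $P$ project on the two shells, and let $\Gamma$ equal $\Gamma_a$ on block $a$. Off the shells, the diagonal matrix $D$ with entries $\varepsilon_a(x)-E_a$ satisfies $|D|\ge2$. The inverse of the off-shell restriction of $\mathcal H-E$ is therefore

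$$D^{-1}-gD^{-1}X_0D^{-1}+O(n^{14}g^2).$$

Let $\mathcal H_{\rm eff}$ be the Schur complement of $\mathcal H-E$ on the shells. Its second-order term is $-g^2PX_0D^{-1}X_0P$. Because $|V_{xy}|^2=1/N$, the diagonal of this term cancels the first sum in $\Sigma_{1-a}$ exactly. The third-order term connects different blocks. Thus

$$
\Gamma^{-1/2}\mathcal H_{\rm eff}\Gamma^{-1/2}=K+O(e^{-cn}),\qquad K=d+\kappa+W-Y.\tag{6}
$$

Indeed, by (4) the error is at most $Cg^3/\sqrt t+n^Cg^4N$, which is exponentially small since $\gamma>1/2$.

Here $W_{xy}=M^{-1/2}(-1)^{x\cdot y}$ connects the two shells. The matrix $\kappa$ is scalar on each block:

$$
\kappa_a=\frac t{\Gamma_a}\mathrm{Re}\sum_{y\in\mathcal S_{1-a}}\frac1{\varepsilon_{1-a}(y)-E_{1-a}-i\eta_0},\qquad|\kappa_a|\le\frac{n^7S_{1-a}\Gamma_{1-a}}M .
$$

The virtual hopping $Y$ is block diagonal and has zero diagonal. In block $a$ it depends only on the variables of the other block, and its rows have Euclidean norm at most $g^2/\Gamma_a$. So (5) gives

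$$
\mathbf E\,\|\langle d\rangle^{-1/2}Y\langle d\rangle^{-1/2}\|_2^2\le n^Cg^4N\le e^{-cn}.\tag{7}
$$

**Windows.** Let $e^{-c'n}\le\delta\le1/3$, with $c'$ sufficiently small. Cut $I$ into equal windows of length between $\delta\Gamma_*/2$ and $\delta\Gamma_*$, and apply the construction at the centre $E$ of each. Let $\Psi$ have the eigenvectors of that window as its columns, and put

$$\Phi=(\Gamma/\Gamma_*)^{1/2}P\Psi .$$

We have $\|(\mathcal H-E)\Psi\|\le\delta\Gamma_*$. Eliminating the off-shell components gives $\|(1-P)\Psi\|\le e^{-cn}$ and $\|\mathcal H_{\rm eff}P\Psi\|\le2\delta\Gamma_*$. Hence $\|\Phi v\|\ge(1-e^{-cn})\|v\|$ for every $v$, and

$$
\|K\Phi v\|\le3\delta\|\Phi v\|,\qquad\sum_{\rm windows}\|\Phi\|_2^2\le CS.\tag{8}
$$

The second bound uses (4) and the fact that all eigenvectors together have weight $S_a$ on $\mathcal S_a$.

**Lemma 2.** *Let $\Lambda\ge1$ and $J=|d-i\Lambda|^{1/2}$. Let $r$ be the number of eigenvalues of $B=J^{-1}(K-d)J^{-1}$ outside $[-\frac12,\frac12]$. There is a Hermitian $K'$ with $\operatorname{rank}(K-K')\le r$ such that*

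$$\|Jv\|\le2\Lambda^{-1/2}\|K'v\|+2\Lambda^{1/2}\|v\|\quad\text{for all }v.\tag{9}$$

*The window contains at most $r+\#\{x:|d_x|\le16\Lambda\}$ eigenvalues.*

*Proof.* Set those $r$ eigenvalues to zero, obtaining $B'$, and let $K'=d+JB'J$. Then

$$\|Jv\|=\|J^{-1}(d-i\Lambda)v\|\le\|J^{-1}(K'-i\Lambda)v\|+\tfrac12\|Jv\|,$$

which gives (9). If the window held more eigenvalues, the range of $\Phi$ would contain a nonzero $v$ with $Kv=K'v$ that vanishes where $|d_x|\le16\Lambda$. Then $\|Jv\|>4\Lambda^{1/2}\|v\|$, contradicting (8) and (9). ∎

## S3. The localized phase

Suppose $\Delta<0$. Take $\Lambda=1$ and $\delta=e^{-c'n}$. Now $S_a\Gamma_a\le1$, so $\|\kappa\|\le e^{-cn}$. By (5) and (7), the matrix $B_1=J^{-1}(W-Y)J^{-1}$ satisfies

$$\mathbf E\|B_1\|_2^2\le n^C(M^{-1}+g^4N)\le e^{-cn}.$$

Also $r\le16\|B_1\|_2^2$.

Call a window bad if $\|B_1\|_2>\delta$, or if two distinct basis states have $|d_x|\le\delta^{2/3}$. Put $\mathcal N=\#\{|d_x|\le16\}$. By (5), $\mathbf E\mathcal N^2\le n^C$. By the same bound, $\mathcal N$ times the number of such pairs has mean at most $n^C\delta^{4/3}$. For $c'$ small, Markov's inequality and Cauchy–Schwarz give

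$$\mathbf E\big[(r+\mathcal N)1_{\rm bad}\big]\le n^C\delta^{4/3}.$$

There are at most $2S/\delta$ windows. By Lemma 2 and the comparison of laws, the expected fraction of eigenvalues in bad windows is, on $\Omega$, at most $n^C\delta^{1/3}$.

In any other window $r=0$. For a column $\phi$ of $\Phi$, (8) and (9) give $\|J\phi\|\le4\|\phi\|$. Therefore

$$\|J^{-1}d\phi\|\le\|K\phi\|+\|B\|\,\|J\phi\|\le C\delta\|\phi\|.$$

So $\phi$ has weight at most $C\delta^{2/3}\|\phi\|^2$ on the states with $|d_x|>\delta^{2/3}$, and at most one shell state is not of this kind. The corresponding eigenvector satisfies $|\psi(x)|\le|\phi(x)|$ on the shells and has exponentially small weight elsewhere. Summing with (8) proves part (a). ∎

## S4. Cancellation in sums over closed walks

From now on $\Delta>0$. A closed walk is a cyclic sequence $x^1,y^1,\dots,x^m,y^m$, with $x^j\in\mathcal S_0$ and $y^j\in\mathcal S_1$. Its *shape* records which entries coincide. It is a *double tree* if its edges form a tree and each is traversed twice.

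The *value* of a walk is the product of the entries of $W$ along it and of one weight for each position. The weight of a state $x$ may depend on the position, on $x$, on $d_x$ and on the cells. It must have modulus at most $C\langle d_x\rangle^{-1}$.

**Lemma 3.** *Let $m\le n^{1/4}$. Let $Q$ be the sum of the values of all walks whose shape belongs to a prescribed set. Then $\mathbf E|Q|^2\le e^{o(n)}M^2$. If the set contains no double tree, then $\mathbf E|Q|^2\le e^{-cn}M^2$.*

*Proof.* Expanding $|Q|^2$ gives pairs of walks, with $p=2m$ positions in each block. The product of the $W$ entries is

$$M^{-p}(-1)^{\sum_{j,l}\mathsf L_{jl}\,x^j\cdot y^l}.$$

Here $\mathsf L$ consists of two cyclic incidence matrices, so it has rank $p-2$ over $\mathbb F_2$.

The *type* of $(x^1,\dots,x^p)$ is the space of $\mathbb F_2$-linear relations among the vectors $(1,x^j)$. There are at most $2^{p^2}=e^{o(n)}$ types in each block, and the types determine the shapes. It suffices to treat one pair of types.

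Let their ranks be $k_0,k_1$, and choose a basis among the positions in each block. Every other state is a fixed sum, modulo 2, of an odd number of basis members. Substituting these sums turns $\mathsf L$ into a $k_0\times k_1$ matrix $\mathsf L'$. Two applications of Sylvester's rank inequality give

$$\varrho:=\operatorname{rank}\mathsf L'\ \ge\ j:=k_0+k_1-p-2 .$$

The blocks are independent, so the contribution of these types has the form

$$
M^{-p}\sum_{\mathbf x\in\mathcal S_0^{k_0}}\sum_{\mathbf y\in\mathcal S_1^{k_1}}\alpha_0(\mathbf x)\,\alpha_1(\mathbf y)\,(-1)^{\sum\mathsf L'_{bb'}x^b\cdot y^{b'}}.
$$

The function $\alpha_a$ includes the expected weights and the restrictions to the type and to the shell. By (5), $|\alpha_a|\le n^{Cp}\Gamma_a^{k_a}$. Taking absolute values bounds the contribution by

$$n^{Cp}M^{2+j}.\tag{10}$$

*Case 1: $\varrho\ge1$.* Choose an invertible $\varrho\times\varrho$ minor of $\mathsf L'$, and fix the basis members outside it. Absorb the phases involving them into $\alpha_0$ and $\alpha_1$. The remaining sign matrix, indexed by $\mathbb F_2^{n\varrho}$, has orthogonal rows and norm $N^{\varrho/2}$. The sum over the remaining variables is thus at most

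$$(NS_0S_1)^{\varrho/2}\sup|\alpha_0|\sup|\alpha_1|.$$

This improves (10) by the factor $\xi^\varrho$, where $\xi=(N/S_0S_1)^{1/2}$. Now

$$M\xi\le Cg^2(S_0S_1/N)^{1/2}\le CN^{1/2-\gamma}.$$

Since $j\le\varrho$, we get $M^j\xi^\varrho\le(M\xi)^\varrho\le e^{-cn}$.

*Case 2: $\varrho=0$ and $j<0$.* The bound (10) already gains a factor $1/M$.

*Case 3: $\varrho=j=0$, and some state $x^*$ is a sum of at least three basis members.* Say this happens in block 0. If $(1,x^*)$ is independent of the basis over $\mathbb R$, then (5) applies to one more state. This gains $Cn^3\Gamma_0\le e^{-cn}$.

Otherwise $x^*$ is a real affine combination of the basis. Its coefficients solve a nonsingular system with entries $0$ and $1$, so there are at most $2^{p^2+p}$ possibilities. Fix the coefficients, and fix all basis members except two that occur in the sum modulo 2. At each site, the parity of the two free bits must equal a prescribed real affine function of them. Parity is not affine on $\{0,1\}^2$, so one of the four values is forbidden. Lemma 1(iv) gains a factor $e^{-cn}$ in the number of terms.

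*Case 4: $\varrho=j=0$, and every state equals a basis member.* The two walks visit exactly $p+2$ vertices. The entries of $\mathsf L'$ are the parities of the edge multiplicities, so all multiplicities are even. There are $2p$ steps, hence at most $p$ edges, and there are at most two components. Both walks must therefore be double trees. This case is absent under the second hypothesis, and it is bounded by (10) under the first. ∎

By Chebyshev's inequality, polynomially many sums without double trees are typically all at most $e^{-cn}M$ in modulus.

## S5. The resolvent in the thermal phase

Fix $\theta\in(0,1)$, and put

$$G=(K-i\theta)^{-1},\qquad f_x=\frac1{d_x-i(1+\theta)},\qquad q=\frac1{1+\theta}.$$

Terms $o(1)$ in this section may depend on $\theta$.

**Lemma 4.** *Typically, $\#\{x:|d_x|\le u\}\le CMu$ for all $u\ge1$, and for all local functions $A$,*

$$
\frac1M\sum_{x\in\mathcal S_a}f_x=\kappa_{1-a}+i+o(1),\qquad\frac1M\sum_{x\in\mathcal S_a}A_x|f_x|^2=q\mu_a(A)+o(1),\qquad\frac1M\sum_{x\in\mathcal S_a}A_xf_x^2=o(1).
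$$

*Proof.* By linearity it suffices to treat finitely many $A$. Let $\chi(s)=\sum_{x\in\mathcal S_a}A_xe^{-is\varepsilon_a(x)}$. Expand $\mathbf E|\chi(s)|^2$ for $s\ge n^3$. Each site at which the two configurations differ contributes a factor at most $C/n$. Hence

$$\mathbf E|\chi(s)|^2\le S_a(1+C/n)^n\le CS_a .$$

Suppose $|\varphi(s)|\le C\min(\eta_0s,e^{-\Gamma_as/2})$, and consider $\int_0^\infty\varphi(s)e^{isE_a}\chi(s)\,ds$. The part $s\le n^3$ is at most $CS_a/n$. By Plancherel's theorem in $E_a$, the remainder has mean square at most $Cn^2S_a/\Gamma_a\le Cn^2S_a^2/M$. The integral is therefore typically $O(S_a/n)$.

Take $\varphi=e^{-\eta s}-e^{-\eta_0s}$, for a given $\eta\in[\Gamma_a,\eta_0]$. Typically,

$$
\sum_{\mathcal S_a}\frac{A_x}{\varepsilon_a(x)-E_a-i\eta}=\sum_{\mathcal S_a}\frac{A_x}{\varepsilon_a(x)-E_a-i\eta_0}+O(S_a/n).
$$

By Lemma 1(ii), the right side has imaginary part $\pi\nu_a(\mu_a(A)+o(1))$. Taking $A=1$ and dyadic $\eta$ gives the counting bound, with larger scales covered by Lemma 1(ii).

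Now take $\eta=(1+\theta)\Gamma_a$. Since $\Gamma_a/M=1/(\pi\nu_a)$ and $|f|^2=q\,\mathrm{Im}f$, the first two formulas follow. The choice $\varphi=\Gamma_ase^{-\eta s}$ gives the third. ∎

**An a priori bound.** Set $\Lambda=\exp(n^{1/10})$ in Lemma 2. Since $\|\kappa\|\le Cn^7$,

$$
r\le C\|J^{-1}WJ^{-1}\|_4^4+C\|J^{-1}YJ^{-1}\|_2^2 .\tag{11}
$$

The first norm is a sum over closed walks of length four. By Lemma 4, its double trees contribute at most

$$CM^{-2}\Big(\sum_xJ_x^{-4}\Big)\Big(\sum_xJ_x^{-2}\Big)^2\le Cn^2M/\Lambda .$$

Lemma 3 and (7) then show that typically $r\le M\Lambda^{-1/2}$.

**The expansion.** Let $\ell=\lceil n^{1/5}\rceil$, and define

$$
T_k(x,y)=(-1)^k\sum f_{x_0}W_{x_0x_1}f_{x_1}\cdots W_{x_{k-1}x_k}f_{x_k},\qquad T=\sum_{k=0}^{\ell}T_k .
$$

The sum is over paths from $x_0=x$ to $x_k=y$ that do not backtrack, meaning $x_{j+2}\ne x_j$. Let $T_k'$ be the same sum with an extra factor $f_{x_1}$, and let $T_0'=0$.

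Fix $q_1\in(q,1)$. Typically, for all $k\le\ell+1$,

$$
\begin{aligned}
\|T_k\|_2^2&\le CM(q_1^k+e^{-cn}),&\qquad\|T_k'\|_2^2&\le CM,\\
\|\langle d\rangle^{1/2}T_k\|_2^2&\le CnM(q_1^k+e^{-cn}),&\qquad\|T_k\|_4^4&\le n^CM .
\end{aligned}\tag{12}
$$

For $k=0$ these follow from Lemma 4. For $k\ge1$, Lemma 3 leaves only the double trees. In a tree, two non-backtracking paths with the same endpoints coincide. This gives the three Hilbert–Schmidt bounds, because $\sum_{\mathcal S_a}|f|^2\le q_1M$ and $\sum\langle d\rangle^{-1}\le CnM$.

For the fourth norm, the closed walk consists of four non-backtracking paths. Leaves can occur only at the four junctions. The distance from the starting vertex determines the shape and has at most four peaks, so there are at most $Ck^8$ shapes. Every vertex carries at least two factors $|f|\le1$, so each shape contributes at most $M$.

**Lemma 5.** *Typically $\|G-T\|_2^2=o(M)$.*

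*Proof.* Let $\sigma$ equal $M^{-1}\sum_{\mathcal S_{1-a}}f$ on block $a$. Separating the paths that backtrack in $WT_k$ gives

$$f^{-1}T_{k+1}+WT_k+\sigma T_{k-1}=M^{-1}T'_{k-1},$$

where terms with index $-1$ vanish. By Lemma 4, $K-i\theta=f^{-1}+\sigma+W-Y+o(1)$ in operator norm. Summing the recursion yields

$$
(K-i\theta)T=1+o(1)T+R,\qquad R=M^{-1}\sum_{k<\ell}T_k'-f^{-1}T_{\ell+1}+\sigma T_\ell-YT .
$$

By (7) and (12),

$$\|J^{-1}R\|_2^2\le n^CM(q_1^\ell+e^{-cn})=o(M/\Lambda).$$

Let $G'=(K'-i\theta)^{-1}$. By (9), $\|G'J\|\le4\Lambda^{1/2}/\theta$. Now write

$$T-G=\big[G\,o(1)T+G'R\big]+(G-G')R .$$

The bracket has Hilbert–Schmidt norm $o(\sqrt M)$, since $\|T\|_2^2\le C_\theta M$. The last term has rank at most $r$. Project on its range and on the orthogonal complement. This gives

$$\|T-G\|_2\le o(\sqrt M)+r^{1/4}\|T\|_4+\sqrt r/\theta=o(\sqrt M).\qquad∎$$

**Lemma 6.** *Let $\Pi$ be the spectral projection of $K$ on $[-\theta,\theta]$. Let $\tilde A$ be a bounded multiple of a local function, determined by the cells, with $\mu_0(\tilde A)+\mu_1(\tilde A)=0$. Typically,*

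$$\|\Pi\tilde A\Pi\|_2^2\le C\theta^2M,\tag{13}$$

*with $C$ independent of $\theta$.*

*Proof.* Expand $\mathrm{Tr}\,\tilde AT\tilde AT^*$ into the terms $\mathrm{Tr}\,\tilde AT_k\tilde AT_l^*$. The term $k=l=0$ is at most $CM$. In the other terms, walks that are not double trees contribute $o(M)$ in total. Double trees require $k=l$ and give

$$M^{-k}\sum_{x_0,\dots,x_k}\tilde A_{x_0}\tilde A_{x_k}\prod_{j=0}^k|f_{x_j}|^2,$$

summed over distinct states in alternating blocks. This is at most $CMq_1^k$ in modulus. Dropping distinctness changes it by $O(k^2)$. So for each fixed $k\ge1$, Lemma 4 evaluates it as

$$2M\mu_0(\tilde A)^2(-1)^kq^{k+1}+o(M).$$

The alternating series is bounded uniformly in $q$. Dominated convergence gives $|\mathrm{Tr}\,\tilde AT\tilde AT^*|\le CM$.

The same argument with $f^2$ in place of $|f|^2$ gives $|\mathrm{Tr}\,\tilde AT\tilde AT|\le CM$. Lemma 5 transfers both bounds to $G$, so $\mathrm{Tr}(\tilde A\,\mathrm{Im}G)^2\le CM$. Finally, $\Pi\le2\theta\,\mathrm{Im}G$. ∎

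## S6. Eigenstate thermalization

Fix a small $\tau>0$, and take $\theta=\tau^4$ and $\delta=\tau^5$. We let $n\to\infty$ first and $\tau\to0$ afterwards.

**Exceptional windows.** Call a window bad if any estimate of Sec. S5 that we use fails there. By Lemma 2 and (11), a window contains at most

$$\#\{|d_x|\le16\Lambda\}+C\|J^{-1}WJ^{-1}\|_4^4+C\|J^{-1}YJ^{-1}\|_2^2$$

eigenvalues. The first two terms have second moments at most $e^{o(n)}M^2$, by (5) and Lemma 3. The third has mean at most one. By Cauchy–Schwarz, the mean of this bound restricted to the bad event and to $\Omega$ is at most $e^{-cn}M$.

There are at most $CS/(\delta M)$ windows. By the comparison of laws, bad windows contain $o(S)$ eigenvalues with probability tending to one. We discard them.

**Diagonal observables.** Let $A$ be a local function. In a given window put

$$
A^\circ=A-\frac{\nu_0\mu_0(A)+\nu_1\mu_1(A)}{\nu_0+\nu_1},\qquad\tilde A=\Gamma_*\Gamma^{-1}A^\circ .
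$$

For $\lambda$ in the window, $E_a=\lambda-\zeta_a+o(1)$. By Lemma 1(ii), the subtracted number is thus $A_{\rm mc}(\lambda)+o(1)$. Since $1/\Gamma_a=\pi\nu_a/M$, the function $\tilde A$ satisfies the hypothesis of Lemma 6.

By (13), $\Pi\tilde A\Pi$ is the sum of a matrix of norm at most $\tau$ and a matrix of rank at most $C\theta^2M/\tau^2=C\tau\delta M$. By (8), $\|(1-\Pi)\Phi\|_2\le3\tau\|\Phi\|_2$. Moreover,

$$\Psi^*A^\circ\Psi=\Phi^*\tilde A\Phi+O(e^{-cn}).$$

Hence $\Psi^*A^\circ\Psi$ is the sum of a matrix of trace norm at most $C\tau\|\Phi\|_2^2$ and a matrix of rank at most $C\tau\delta M$. Its own operator norm is at most 2. Projecting on the range of the low-rank part and on its complement gives

$$
\sum_{\psi\text{ in the window}}|\langle\psi|A^\circ|\psi\rangle|\le\|\Psi^*A^\circ\Psi\|_1\le C\tau\big(\|\Phi\|_2^2+\delta M\big).\tag{14}
$$

By (8), the sum over windows is at most $C\tau S$. This proves (b) for diagonal observables.

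**Other observables.** Any fixed operator is a finite linear combination of local functions and operators of the following two kinds. Both kinds have $A_{\rm mc}=0$.

The first kind stays in one block and flips a prescribed nonempty set of spins from a prescribed configuration. We also prescribe the values of their interacting neighbours. The flip then changes the unperturbed energy by a definite amount $\omega$, which contains a term $\pm2h_{ai}$. Thus $|\omega|\ge1/n$ with probability tending to one. The identity

$$0=\langle\psi|[\mathcal H,A]|\psi\rangle=\omega\langle\psi|A|\psi\rangle+O(g)$$

gives $\langle\psi|A|\psi\rangle=O(ng)$.

The second kind connects the two blocks. It acts on finitely many spins, so its entries between basis states are $O(N^{-1/2})$. By Lemma 1(i),

$$\sum_\psi|\langle\psi|PAP|\psi\rangle|^2\le\|PAP\|_2^2\le CS_0S_1/N\le CS/\sqrt n .$$

The off-shell components are negligible. This completes (b). ∎

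**Proof of (c).** Apply (b) to a basis of the operators on $L$. On average, the reduced state of $\psi$ on $L$ approaches a mixture of the two shell marginals. By Lemma 1(iii), that mixture has operator norm at most $Ce^{-c|L|}$. The squared overlap of $\psi$ with any product state is at most the norm of its reduced state. Letting $|L|\to\infty$ after $n\to\infty$ proves the first claim.

For the second claim, let $A^\circ$ project on the shell states with $|d_x|>\Lambda$. Lemma 5 and (12) give

$$
\|A^\circ\Pi\|_2\le2\theta\|A^\circ G\|_2\le2\theta\big(\|G-T\|_2+\Lambda^{-1/2}\|\langle d\rangle^{1/2}T\|_2\big)=o(\sqrt M).
$$

So (13) holds for $\tilde A=\Gamma_*\Gamma^{-1}A^\circ$, and (14) follows as before. On average, all but $o(1)$ of the weight lies on $\{|d_x|\le\Lambda\}$. By Lemma 4, this set has at most $CM\Lambda=e^{n\Delta+o(n)}$ elements. ∎

**Proof of the Corollary.** A basis state $x$ of energy $u$ satisfies $\|(\mathcal H-u)x\|=g$. It therefore has weight at most $g$ on eigenvalues farther than $\sqrt g$ from $u$. By Lemma 1(ii), effects at the ends of $I$ are negligible. When $\Delta>0$, the same lemma shows that $A_{\rm mc}$ varies by $o(1)$ on that scale.

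If $\Delta<0$, part (a) pairs almost all basis states in $I$ with distinct eigenstates. The return amplitude has modulus at least $2|\langle x|\psi\rangle|^2-1$ at all times.

If $\Delta>0$, take $A$ Hermitian and choose the eigenbasis to diagonalize its compression to each eigenspace. The infinite-time average is then $\sum_\psi|\langle x|\psi\rangle|^2\langle\psi|A|\psi\rangle$. Average its absolute deviation from $A_{\rm mc}(u)$ over $x$ and apply (b). ∎
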